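# Asymptotically Constant-Risk Predictive Densities When the Eikonal Equation Need Not Be Solvable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian prediction under the Kullback–Leibler risk when $N$ observations and a target variable follow different regular models with a common parameter. Yano and Komaki (2014) found priors whose risk is constant up to $O(N^{-2})$, provided that the leading coefficient of the risk has a unique maximum point and that an eikonal equation and a transport equation have smooth global solutions. Such solutions can fail to exist. Under regularity and moment conditions alone, we prove that for every compact parameter set there are priors whose risk is constant on that set up to $O(N^{-2})$. If the leading coefficient does not attain its maximum on the boundary of the set, the constant can be taken to be the minimax risk among all predictive densities. The exponent $2$ cannot be increased in general: for a pair of models on the circle, the risk of every prior oscillates by at least $N^{-2-o(1)}$.

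## 1 Introduction

Suppose that $x^{(N)}=(x_1,\dots,x_N)$ is an independent sample from $p(x|\theta)$, and that we wish to predict an independent variable $y$ with density $q(y|\theta)$. The two models may differ, but they share the $d$-dimensional parameter $\theta\in\Theta$. A predictive density $\hat q$ has risk
$$R(\theta,\hat q)=\mathrm E_\theta\,\mathrm{KL}\big(q(\cdot|\theta),\hat q(\cdot|x^{(N)})\big),$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence. For a prior $\pi$, the Bayes risk is minimized by the posterior mixture $q_\pi(y|x^{(N)})=\int q(y|\theta)\,\pi(d\theta|x^{(N)})$ (Aitchison, 1975). We write $R_N^*(K)=\inf_{\hat q}\sup_{\theta\in K}R(\theta,\hat q)$ for the minimax risk on $K\subset\Theta$.

Let $g^X$ and $g^Y$ be the two Fisher information matrices, and put
$$\Sigma=(g^X)^{-1},\qquad V=\operatorname{tr}(\Sigma g^Y),\qquad A=\Sigma g^Y\Sigma .$$
The matrix $A$ is the inverse of the predictive metric of Komaki (2015). A fixed smooth prior has risk $V(\theta)/(2N)+O(N^{-2})$. When $p=q$, the function $V$ is constant, and asymptotically minimax priors were studied by Aslan (2006) and Komaki (2012). When $V$ is not constant, a smooth prior must vary with $N$ to equalize the risk.

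Yano and Komaki (2014) considered priors proportional to $f^{\sqrt N}h\,|g^X|^{1/2}$. Their Theorem 3.2 assumes that $V$ has a unique maximum point, that $\log f$ is a smooth solution of the eikonal equation
$$A^{ij}\,\partial_i\log f\,\partial_j\log f=\max V-V \tag{1}$$
with the same maximum point, and that $\log h$ solves a transport equation. It concludes that the risk is constant up to $O(N^{-2})$, and that the constant is the smallest among priors of this form. To our knowledge, this is the strongest earlier result on equalizing the risk in general models with nonconstant $V$. However, (1) may have no smooth solution even when the maximum is unique and nondegenerate; see Section 5.

We improve that theorem in three ways, under the regularity conditions of Section 2.

1. On every compact set $K$, the risk can be made constant up to $O(N^{-2})$. No differential equation is assumed solvable, and the set of maximum points of $V$ is arbitrary.
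2. If the maximum of $V$ on $K$ is not attained on $\partial K$, the constant can be taken to be $R_N^*(K)$. The comparison is thus with all predictive densities.
3. The remainder cannot in general be replaced by $O(N^{-2-\delta})$ for any $\delta>0$, whatever prior is used. We prove this for an explicit pair of models on the circle.

Two ingredients are classical. The first is the connection between second-order minimaxity and principal eigenfunctions, due to Levit (1980, 1985) and Bickel (1981). Tsang (2020) used Schrödinger ground states in lower bounds with nonconstant Fisher information. The second is the formula $1+4\mathrm E_\theta[(\sqrt m)''/\sqrt m]$ for the quadratic risk of a Bayes estimator of a normal mean with marginal density $m$ (Brown, 1971; Stein, 1981). Fourdrinier, Strawderman, and Wells (1998) and Kubokawa (2006) recovered priors from suitable marginals in that model.

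Our construction makes the marginal density close to a squared ground state and recovers the prior by deconvolution. For example, in the normal model the prior $1+e^{-a^2/2}\cosh a\theta$ has marginal $2\cosh^2(ax/2)$ and constant risk $1+a^2$. It joins the branches $e^{\pm a\theta}$, which no smooth solution of an eikonal equation can do. In general models a correction is needed. The prior stays positive if the correction has frequencies below $\sqrt{\log N}$ on the scale $N^{-1/2}$, and the higher frequencies contribute only $O(N^{-2})$ to the risk.

## 2 Notations and assumptions

The parameter space $\Theta$ is an open subset of $\mathbb R^d$ or of a flat torus, possibly the whole torus. We assume the following throughout.

**(C1)** Both densities are positive and $C^\infty$ in $\theta$, and $g^X,g^Y$ are positive definite. Distinct parameters give distinct distributions of $x$.

**(C2)** Let $r$ be $p$ or $q$. For each compact $S\subset\Theta$, multi-index $\alpha$, and $n\ge1$, there is $\delta>0$ such that
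$$\sup_{\theta\in S}\mathrm E_\theta\sup_{\eta\in S}\Big|\partial_\eta^\alpha\log\frac{r(\cdot|\eta)}{r(\cdot|\theta)}\Big|^n<\infty,\qquad 
\sup_{\theta\in S}\mathrm E_\theta\sup_{|\eta-\theta|\le\delta}\Big(\frac{r(\cdot|\eta)}{r(\cdot|\theta)}\Big)^{\pm n}<\infty .$$

Condition (C2) holds, for example, in smooth subfamilies of regular exponential families. It justifies differentiation under the integral sign and makes all moments of log-likelihood derivatives smooth in $\theta$.

Repeated indices are summed. We write
$$\varepsilon=N^{-1/2},\qquad \Omega=\sqrt{\log N},\qquad D_i=\varepsilon\partial_i,\qquad \|F\|_n=\max_{|\alpha|\le n}\sup|D^\alpha F|,$$
so that $e^{-\Omega^2/2}=\varepsilon$. Further, $\langle t\rangle=1+|t|$, $Z$ is a standard normal vector with density $\phi$, and $\phi_\Gamma$ is the centered normal density with covariance $\Gamma$. Positive constants $c,C$ do not depend on $N$, which is always taken sufficiently large.

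Given a compact $K\subset\Theta$, choose a compact neighborhood $K'\subset\Theta$ and regard it as part of a flat torus $\mathbb T$. Extend $\Sigma,A,V$ smoothly from a neighborhood of $K'$ to $\mathbb T$, keeping $\Sigma$ and $A$ positive definite. Functions and measures on $\mathbb T$ are identified with periodic ones on $\mathbb R^d$. With $\sigma=\Sigma^{1/2}$, define
$$\mathcal SF(\theta)=\mathrm E\,F(\theta+\varepsilon\sigma(\theta)Z).$$
For a nonzero finite measure $\pi$ on $\mathbb T$, put
$$m(\theta)=\mathcal S\pi(\theta)=\int\phi_{\varepsilon^2\Sigma(\theta)}(\eta-\theta)\,\pi(d\eta),\qquad \ell=\log m .$$
A family of such measures is *moderate* if, for constants $L,C$ and all $\theta,\eta$,
$$\pi(B(\eta,L\varepsilon))\le Ce^{C|\eta-\theta|/\varepsilon}\,\pi(B(\theta,L\varepsilon)).$$
We write $\pi|S$ for the normalized restriction of $\pi$ to $S$.

A *differential polynomial* is a polynomial in finitely many $D^\alpha\ell$, $|\alpha|\ge1$, whose coefficients are smooth functions on $\mathbb T$ independent of $N$ and $\pi$. It is *odd* if every monomial contains an odd total number of derivatives.

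## 3 Asymptotically constant-risk priors without the eikonal equation

We first expand the risk for priors that may change on the scale $\varepsilon$. We then construct a prior for which the expansion is constant.

**Theorem 3.1.** *Assume (C1) and (C2). There are differential polynomials $\mathcal P_1,\mathcal P_2$, with $\mathcal P_1$ odd, that have the following property. Let $\pi$ be moderate, and let $K_0,K_1$ be compact sets with $K_0\subset\operatorname{int}K_1$ and $K_1\subset K'$. Then each $D^\alpha\ell$, $|\alpha|\ge1$, is uniformly bounded, and uniformly on $K_0$,*
$$2N\,R(\theta,q_{\pi|K_1})=\mathcal S(H+\varepsilon^2\mathcal P_2)(\theta)+O(\varepsilon^3), \tag{2}$$
*where*
$$H=V+A^{ij}(2D_iD_j\ell+D_i\ell\,D_j\ell)+\varepsilon\mathcal P_1 .$$

The Appendix contains the proof, together with the lemmas used below.

**Theorem 3.2.** *Assume (C1) and (C2), and let $K\subset\Theta$ be compact.*

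*(a) There are proper priors $\pi_N$, with smooth positive densities on a compact neighborhood of $K$, and numbers $c_N$ such that*
$$\sup_{\theta\in K}|R(\theta,q_{\pi_N})-c_N|=O(N^{-2}).$$

*(b) Suppose that $V_*=\max_KV$ is not attained on $\partial K$. Then the priors can be chosen so that (a) holds with $c_N=R_N^*(K)$. Moreover,*
$$R_N^*(K)=\frac{\Lambda_N}{2N}+O(N^{-2}),\qquad 
\Lambda_N=\sup_{\psi}\int\Big(V\psi^2-\frac4NA^{ij}\partial_i\psi\,\partial_j\psi\Big)d\theta, \tag{3}$$
*where $\psi$ ranges over $C_c^\infty(\operatorname{int}K)$ with $\int\psi^2=1$.*

*Proof.* **Step 1: a family of priors.** Fix a large even integer $k$, depending only on $d$, and let
$$\mathcal B=\{F\in C^k(\mathbb T):\|F\|_k\le\Omega^{d+5}\}.$$
Choose a smooth function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $F\in\mathcal B$ with Fourier coefficients $\hat F(n)$, put
$$W(\theta)=\sum_n\chi\big(\varepsilon^2n^\top\Sigma(\theta)n-\Omega^2\big)\hat F(n)e^{in\cdot\theta}. \tag{4}$$
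Let $\lambda$ be the largest eigenvalue, and $u>0$ the normalized eigenfunction, of
$$4D_i(A^{ij}D_ju)+(V+\varepsilon W)u=\lambda u\quad\text{on }\mathbb T. \tag{5}$$
By Lemma A3, $\|\varepsilon W\|_n\to0$ for every $n$. Hence $\lambda$ is bounded. Harnack's inequality and interior Schauder estimates on balls of radius $\varepsilon$ give
$$|D^\alpha u|\le C_\alpha u, \tag{6}$$
uniformly in $F\in\mathcal B$.

With $\tau=1/400$, define the kernels
$$J(z)=\frac{e^{-\tau z\cdot z/2}}{(2\pi)^d}\int_{|\xi|\le6\Omega/5}e^{i\xi\cdot z}d\xi,\qquad Q(z)=\mathrm E\,J(z+iZ).$$
They are real on $\mathbb R^d$ and satisfy $\phi*Q=J$. Set
$$\pi(\theta)=\int Q(z)\,u^2(\theta+\varepsilon\sigma(\theta)z)\,dz. \tag{7}$$
Lemma A5 shows that, uniformly in $F\in\mathcal B$,
$$cu^2\le\pi\le Cu^2,\qquad \|m/u^2-1\|_n\le C_n\varepsilon\Omega^{d+4}\quad\text{for every }n. \tag{8}$$
In particular, $\pi$ is positive and moderate.

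**Step 2: a fixed point.** If $\ell$ were equal to $2\log u$, the second term of $H$ would be
$$4A^{ij}D_iD_ju/u=\lambda-V-\varepsilon W-4\varepsilon(\partial_iA^{ij})D_ju/u .$$
By (8), $\|\ell-2\log u\|_n\le C_n\varepsilon\Omega^{d+4}$. Together with (6), this shows that
$$\Phi(F):=W+(H-\lambda)/\varepsilon\quad\text{satisfies}\quad\|\Phi(F)\|_{k+1}\le C\Omega^{d+4}.$$
Thus, for each large $N$, $\Phi$ maps $\mathcal B$ into a relatively compact subset of $\mathcal B$. It is continuous, because (4) is a finite sum and the eigenvalue in (5) is simple. Schauder's fixed point theorem gives an $F$ with $\Phi(F)=F$.

For this $F$ we have $H=\lambda+\varepsilon(F-W)$. Lemma A3 gives $\mathcal S(F-W)=O(\varepsilon)$, so
$$\mathcal SH=\lambda+O(\varepsilon^2)\quad\text{on }\mathbb T. \tag{9}$$
By Theorem 3.1, (a) holds with $\pi_N=\pi|K'$ and $c_N=\lambda/(2N)$.

**Step 3: minimaxity.** Under the hypothesis of (b), choose $K'$ and the extension so that $V<V_*$ outside $\operatorname{int}K$. Let $\lambda_0,u_0$ be the solution of (5) with $W=0$. A test function of width $\sqrt\varepsilon$ at a maximum point gives
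$$V_*-C\varepsilon\le\lambda_0\le V_*. \tag{10}$$
For smooth $\zeta$, integration by parts gives the standard identity
$$\int\big\{(\lambda_0-V)(\zeta u_0)^2+4A^{ij}D_i(\zeta u_0)D_j(\zeta u_0)\big\}=4\varepsilon^2\int A^{ij}\partial_i\zeta\,\partial_j\zeta\,u_0^2 .$$
Take $\zeta$ vanishing near the maximum set, with $K_0:=\operatorname{supp}(1-\zeta)\subset\operatorname{int}K$. The identity yields $\int\zeta^2u_0^2=O(\varepsilon^2)$. Applied to $1-\zeta$, it yields $\Lambda_N=\lambda_0+O(\varepsilon^2)$.

Write $I(f)=\int A^{ij}D_ifD_jf/f$. The density $\pi_0=u_0^2$ is moderate and has mass $O(\varepsilon^2)$ outside $K_0$. Also $I(\pi_0)=\int V\pi_0-\lambda_0=O(\varepsilon)$. The minimax risk is at least the Bayes risk of $\pi_0|K$, so Theorem 3.1 and Lemma A6 give
$$2NR_N^*(K)\ge\int V\pi_0-(1+C\varepsilon)I(\pi_0)-C\varepsilon^2\ge\lambda_0-C\varepsilon^2 .$$

Now normalize the prior of Step 2 on $\mathbb T$ and integrate (9) against it. The variational principle gives $\int Vm-I(m)\le\lambda_0\int m$. Hence Lemma A6 and (10) give
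$$\lambda\le\int Vm-(1-C\varepsilon)I(m)+C\varepsilon^2\le(1-C\varepsilon)\lambda_0+C\varepsilon V_*+O(\varepsilon^2)\le\lambda_0+O(\varepsilon^2).$$
Finally, $2NR_N^*(K)\le\lambda+C\varepsilon^2$ by (a). Therefore $2NR_N^*(K)$, $\lambda$, $\lambda_0$, and $\Lambda_N$ agree up to $O(\varepsilon^2)$. ∎

**Remark 3.1.** Suppose in (b) that all maximum points are nondegenerate. The harmonic approximation (Simon, 1983; Helffer and Sjöstrand, 1984) states that, if $U\ge0$ has a nonempty finite set of zeros, all nondegenerate, then the lowest eigenvalue of $-\varepsilon^2\partial_ia^{ij}\partial_j+U$ on $\mathbb T$ is $\varepsilon\min_{U=0}\operatorname{tr}\{(a\,\partial^2U/2)^{1/2}\}+O(\varepsilon^2)$. Thus
$$R_N^*(K)=\frac{V_*}{2N}-\frac1{N^{3/2}}\min_{\theta\in K:\,V(\theta)=V_*}\operatorname{tr}\big\{(-A\,\partial^2V/2)^{1/2}\big\}+O(N^{-2}). \tag{11}$$
Under the hypotheses of Yano and Komaki (2014), differentiating (1) twice at the maximum shows that (11) equals the value in their equation (7). That value is therefore minimax among all predictive densities, up to $O(N^{-2})$.

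## 4 A limit to the constancy of the risk

Let $\Theta=K=\mathbb R/2\pi\mathbb Z$. The data follow the von Mises density $p(x|\theta)\propto e^{\kappa_0\cos(x-\theta)}$, with $\kappa_0$ chosen so that $g^X=1$. Define
$$G(\theta)=2+\cos\psi,\qquad\text{where }\theta=\psi+(1-\cos\psi)/2 .$$
The target is normal on $\mathbb R^2=\mathbb C$, with identity covariance and mean $\rho e^{i\alpha(\theta)}$. Here $\rho\alpha(\theta)=\int_0^\theta\sqrt G$, and $\rho$ is fixed by $\alpha(2\pi)=2\pi$. Conditions (C1) and (C2) hold, and $V=A=g^Y=G$ has a unique, nondegenerate maximum at $0$.

Put $a=(3/G-1)^{1/2}$, and define $\theta_c$ by $\int_0^{\theta_c}a=\int_{\theta_c}^{2\pi}a$. The derivative $d\theta/d\psi$ exceeds $1$ for $0<\psi<\pi$ and is below $1$ for $\pi<\psi<2\pi$. So $\theta_c$ is not the minimum point of $G$, and $\dot G(\theta_c)\ne0$, where $\dot G=dG/d\theta$.

**Theorem 4.1.** *For these models and every $\delta>0$, if $N$ is sufficiently large, then every prior $\pi$ satisfies*
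$$\sup_\theta R(\theta,q_\pi)-\inf_\theta R(\theta,q_\pi)\ge N^{-2-\delta}.$$

*Proof.* Suppose that the inequality fails along a sequence of sample sizes and priors. We may assume $\delta<1/2$. A Bayes risk is at most the minimax risk, so $\sup_\theta R(\theta,q_\pi)=O(\varepsilon^2)$.

**Step 1: the priors are moderate.** Write $\kappa_0\sum_ne^{ix_n}=\kappa e^{i\xi}$. The law of $\kappa$ does not depend on $\theta$, and $\kappa/N\to1$ in probability. Given $\kappa$, the angle $\xi$ is von Mises with center $\theta$ and concentration $\kappa$. Let $\nu$ be the posterior, $\mathcal L$ the loss, and
$$m_\kappa(\xi)=\int e^{\kappa\{\cos(\eta-\xi)-1\}}\pi(d\eta).$$
Pinsker's inequality, applied to $y/|y|$, gives $|\int e^{i\{\alpha(\eta)-\alpha(\theta)\}}d\nu-1|\le C\sqrt{\mathcal L}$. The real part bounds $\int\operatorname{dist}(\eta,\theta)^2d\nu$ by $C\sqrt{\mathcal L}$. The imaginary part and Taylor's formula then give the same bound for $|\int\sin(\eta-\theta)d\nu|$. Hence
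$$|\partial_\xi\log m_\kappa|=\kappa\Big|\int\sin(\eta-\xi)\,d\nu\Big|\le C\kappa(\sqrt{\mathcal L}+|\xi-\theta|).$$
For $N/2\le\kappa\le2N$, the conditional density of $\xi$ is at least $c/\varepsilon$ on $|\xi-\theta|\le\varepsilon$. Thus, for every $\theta$,
$$\mathrm E\Big[1_{\{N/2\le\kappa\le2N\}}\int_{\theta-\varepsilon}^{\theta+\varepsilon}|\partial_\xi\log m_\kappa|\,d\xi\Big]\le C .$$
Sum these bounds at the points $\theta+j\varepsilon$ with weights $\langle j\rangle^{-3/2}$. For each $\theta$, we obtain a $\kappa\in[N/2,2N]$ such that $m_\kappa(\theta+\varepsilon t)\le e^{C\langle t\rangle^{3/2}}m_\kappa(\theta)$ for all $t$.

We also have $\pi(B(\eta,\varepsilon))\le Cm_\kappa(\eta)$, and the kernel of $m_\kappa$ has Gaussian decay. So, for a large fixed $L$, the ball $B(\theta,L\varepsilon)$ contributes at least half of $m_\kappa(\theta)$. It follows that
$$\pi(B(\theta,(L+1)\varepsilon))\le Cm_\kappa(\theta)\le2C\pi(B(\theta,L\varepsilon)).$$
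Iterating this inequality proves that $\pi$ is moderate.

**Step 2: the risk equation.** Let $b=D\ell$, and let primes denote $D$. By symmetry, the third cumulant of the score, its covariance with the second log-likelihood derivative, and the mean of the third derivative all vanish. Only two terms of order $\varepsilon$ therefore remain in the proof of Theorem 3.1. Lemma A1, with $T^Y=0$ and $\Gamma^Y=\dot G/2$, contributes
$$\tfrac12\dot G\,\mathrm E[(Z+b)\{(Z+b)^2+1+b'\}]=\tfrac12\dot G\,\mathrm E[4b+4b''+7bb'+b^3].$$
Moving $G$ inside $\mathcal S$ contributes $-\dot G\,\mathrm E[Z(2b'+b^2)]=-2\dot G\,\mathrm E[b''+bb']$. Thus
$$\mathcal P_1=\dot G\,(2b+\tfrac32bb'+\tfrac12b^3).$$
For suitable bounded numbers $\lambda$, the function
$$h=G(1+2b'+b^2)+\varepsilon\mathcal P_1+\varepsilon^2\mathcal P_2-\lambda$$
satisfies $\mathcal Sh=O(\varepsilon^{2+2\delta})$, and $\|h\|_n=O(1)$ for every $n$.

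Pass to a subsequence with $\lambda\to\lambda_\infty$. Any local limit of $h$ on the scale $\varepsilon$ is bounded and has zero Gaussian convolution, so it vanishes. Hence $h\to0$ uniformly. Every local limit of $b$ at a point $\theta$ is a bounded solution on $\mathbb R$ of
$$2b'+b^2=\lambda_\infty/G(\theta)-1 .$$
Such a solution exists only if the right side is nonnegative. At a maximum of $m$ we have $b=0$ and $b'\le0$. These two facts force $\lambda_\infty=3$.

For $0<\theta<2\pi$, the local limits are therefore $\pm a(\theta)$ or translates of $a(\theta)\tanh(a(\theta)t/2)$. So on each compact subinterval, for large $N$, we have $b'>0$ at every zero of $b$, and there is at most one zero. Along a further subsequence, $b\to-a$ to the left of some point of $[0,2\pi]$ and $b\to a$ to its right. Since $\int b=0$, this point is $\theta_c$. Thus $b$ has a zero $\theta_N\to\theta_c$.

Use the coordinate $t=(\theta-\theta_N)/\varepsilon$, and normalize $m(0)=1$. Put
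$$G_0=G(\theta_N),\quad G_1=\dot G(\theta_N),\quad a_N=(\lambda/G_0-1)^{1/2},\quad m_0(t)=\cosh^2(a_Nt/2).$$
As a Gaussian mixture, $m$ is entire, with $|m(t+iv)|\le e^{C|t|+v^2/2}$. Define
$$E=m^3\big\{(G_0+\varepsilon G_1t)(1+2b'+b^2)-\lambda+\varepsilon G_1(2b+\tfrac32bb'+\tfrac12b^3)\big\}. \tag{12}$$
This is a cubic form in $(m,m',m'')$ with coefficients affine in $t$, so it is entire. On the real line, $E=m^3h+O(\varepsilon^2e^{C|t|})$.

**Step 3: $h$ is small.** Write $f\prec\varepsilon^s$ if $\sup_{|t|\le M\Omega}|f|\le\varepsilon^{s-o(1)}$ for every fixed $M$. Note that $e^{C\Omega}=\varepsilon^{-o(1)}$. Let $w(t)=e^{-\gamma(t-t_0)^2/2}$, where $\gamma>0$ is fixed and $t_0=O(\Omega)$. If $f$ is entire and $|f(t+iv)|\le Ce^{C|t|+\beta v^2/2}$ with $\beta\ge1$, then
$$\Big|\int hfw\Big|\le\varepsilon^{(2+2\delta)/(\beta+\gamma)-o(1)}. \tag{13}$$

To see this, shift the contour of integration. The Fourier transform of $fw$ and its first two derivatives are at most $\varepsilon^{-o(1)}\langle\xi\rangle^2e^{-\xi^2/(2(\beta+\gamma))}$. Split the transform by a smooth cutoff between $|\xi|=r$ and $r+1$, where $e^{-r^2/2}=\varepsilon^{2+2\delta}$. The high-frequency part has $L^1$ norm bounded by the right side of (13). The low-frequency part is $\phi*g$, where $\|g\|_{L^1}$ is bounded by $e^{r^2/2}$ times that quantity. Now (13) follows from $h=O(1)$ and $\phi*h=O(e^{-r^2/2})$.

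All derivatives of $h$ are bounded. By interpolation, bounds $\int h^2m^3w\le\varepsilon^{2s-o(1)}$ for all such $t_0$ therefore imply $h\prec\varepsilon^s$. Taking $f=E$, $\beta=7/2$, and $\gamma=1/2$ gives $h\prec\varepsilon^{1/4}$.

Suppose that $h\prec\varepsilon^s$, and put $\bar s=\min(s,1)$. We have
$$4(\sqrt m)''=\{a_N^2+O(|h|+\varepsilon\langle t\rangle)\}\sqrt m,\qquad m(0)=1,\quad m'(0)=0.$$
By variation of constants, $m-m_0$ and its first two derivatives are $\prec\varepsilon^{\bar s}$. Let $f$ be the first-order Taylor polynomial of the cubic form $E$ about $(m_0,m_0',m_0'')$. Then $m^3h-f\prec\varepsilon^{2\bar s}$.

Since $f$ is affine in $(m,m',m'')$, (13) applies with $\beta+\gamma$ arbitrarily close to $1$. Integrals against $w$ over $|t|>M\Omega$ are negligible for large $M$. Hence
$$h\prec\varepsilon^{\min(1+\delta,\ s/2+\bar s)} .$$
After finitely many iterations we obtain $h\prec\varepsilon^{1+\delta}$. Consequently $E\prec\varepsilon^{1+\delta}$ and $m-m_0\prec\varepsilon$.

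**Step 4: a residue.** The entire functions $E$ and $m-m_0$ are uniformly bounded on every disc. Apply the two-constants theorem on large half-discs, where the harmonic measure of the diameter tends to $1$ locally uniformly. On every compact subset of $\mathbb C$, it gives
$$|E|\le\varepsilon^{1+\delta-o(1)},\qquad|m-m_0|\le\varepsilon^{1-o(1)}.$$
Let $\mathcal C$ be a circle of small fixed radius around the zero $i\pi/a_N$ of $m_0$. Put $b_0=m_0'/m_0$ and $b_1=b-b_0$. Near $\mathcal C$, the function $b_1$ is single-valued and holomorphic, and $|b_1|\le\varepsilon^{1-o(1)}$. Multiply (12) by $m_0/m^3$ and use $2b_0'+b_0^2=a_N^2$. On $\mathcal C$ we obtain
$$2G_0(m_0b_1)'+\varepsilon G_1m_0\big\{(1+a_N^2)t+(2+\tfrac34a_N^2)b_0-\tfrac14b_0^3\big\}=o(\varepsilon).$$
Integrate around $\mathcal C$. The derivative and the entire terms contribute zero, whereas
$$m_0b_0^3=a_N^3\,\frac{\sinh^3(a_Nt/2)}{\cosh(a_Nt/2)}$$
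has residue $-2a_N^2$. Hence $G_1a_N^2\to0$. This contradicts $\dot G(\theta_c)a(\theta_c)^2\ne0$. ∎

## 5 Applications

**Periodic parameters.** On a torus, let $V$ have a unique maximum point. A smooth solution of (1) can have a critical point only there. Its maximum and minimum would then coincide, which is impossible. So the hypothesis of Yano and Komaki (2014) always fails on a torus. Theorem 3.2(b) always applies with $K=\Theta$, under (C1) and (C2).

**An example in the plane.** Let $x\sim N_2(\theta,\mathrm{Id})$. Choose a smooth $U\ge0$ that equals $|\theta|^{-2}$ near the unit circle and has a single, nondegenerate zero, outside the closed unit disc. By Nash's embedding theorem, there is a normal target model with identity covariance and $g^Y=2(2+U)^{-1}\mathrm{Id}$. Then $V$ has a unique nondegenerate maximum, and (1) reads $|\nabla\log f|^2=U$.

The gradient of a $C^2$ solution would have no zero in the unit disc. By a degree argument, it would be tangent to the unit circle somewhere. Gradient curves satisfy $\ddot\theta=\nabla U/2$, so the curve through that point would be the unit circle itself. This is impossible, because $\log f$ increases strictly along it. Nevertheless, Theorem 3.2(b) applies to every closed disc with the zero of $U$ in its interior.

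**Binary regression under covariate shift.** In the example of Yano and Komaki (2014, Section 5), the success probabilities of $x$ and $y$ are $\theta$ and $\theta^2/\{\theta^2+(1-\theta)^2\}$. At $\theta=1/2$ we have $V=4$, $\partial^2V=-96$, and $A=1$. For every compact $K\subset(0,1)$ with $1/2$ in its interior, (11) gives
$$R_N^*(K)=\frac2N-\frac{4\sqrt3}{N^{3/2}}+O(N^{-2}).$$
Thus no predictive density improves, in maximum risk and to this order, on the value that they computed for their prior.

## 6 Discussion

For regular models and compact parameter sets, constant risk up to $O(N^{-2})$ does not require the eikonal equation to be solvable. When the maximum of $V$ is not attained on the boundary, it is also compatible with minimaxity to the same order. Theorem 4.1 shows that $2$ is the best exponent valid for the whole class of models considered here, although particular models may allow more.

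Our priors depend on $K$, put some mass outside $K$, and are obtained from a fixed point theorem. Where the closed-form priors of Yano and Komaki (2014) exist, they are easier to use. We have not treated uniformity over noncompact sets, or minimaxity when $V$ is maximal on $\partial K$.

## Appendix

Lemmas A1 and A2 lead to Theorem 3.1. Lemmas A3–A5 justify the construction (4)–(8), and Lemma A6 evaluates Bayes risks.

For the first two lemmas, fix $\theta\in K_0$ and write $\eta=\theta+\varepsilon t$. Put $\Gamma^Y_{jk,i}=\int\partial_{jk}q\,\partial_iq/q$ and $T^Y_{ijk}=\int\partial_iq\,\partial_jq\,\partial_kq/q^2$.

**Lemma A1.** *Let $\nu$ be a probability measure on $\{t:\theta+\varepsilon t\in K'\}$, with moments $\mu^i,\mu^{ij},\dots$. Then*
$$\frac2{\varepsilon^2}\mathrm{KL}\Big(q(\cdot|\theta),\int q(\cdot|\theta+\varepsilon t)d\nu\Big)
=g^Y_{ij}\mu^i\mu^j+\varepsilon\big(\Gamma^Y_{jk,i}\mu^i\mu^{jk}-\tfrac23T^Y_{ijk}\mu^i\mu^j\mu^k\big)+\varepsilon^2P+O\Big(\varepsilon^3\!\int\langle t\rangle^{10}d\nu\Big),$$
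*where $P$ is a polynomial in the moments with coefficients smooth in $\theta$.*

*Proof.* First let $\nu$ be supported on $|\varepsilon t|\le\delta$, with $\delta$ small. Let $r$ be the ratio of the mixture to $q(\cdot|\theta)$. Expand $-\log r$ to fourth order, with remainder $O(|r-1|^5(1+r^{-1}))$. The linear term has mean zero. Taylor's formula for $q$, (C2), and Hölder's inequality give the claim.

In general, let $w$ be the mass of $|\varepsilon t|>\delta$, so that $w\le C\varepsilon^{10}\int|t|^{10}d\nu$. The divergence is bounded on $K'$, so we may assume $w\le1/2$. Write $r=(1-w)r_0+wr_1$ for the decomposition into the near and far parts. Convexity gives $-\mathrm E\log r\le-\mathrm E\log r_0+Cw$. Conversely,
$$\mathrm E\log(r/r_0)\le\mathrm E\sqrt{wr_1/r_0}\le\sqrt{w\,\mathrm Er_0^{-1}}\le C\sqrt w .$$
Removing the far part changes the moments of $\varepsilon t$ by $O(w)$. All these errors lie within the stated remainder. ∎

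Let $\mathrm E_z$ denote expectation under the measure in $t$ proportional to $\phi_{\Sigma(\theta)}(t-z)\pi(d\eta)$. Let $Y$ collect the centered, $\sqrt N$-normalized sums $Y_i,Y_{ij},Y_{ijk}$ of the log-likelihood derivatives at $\theta$. Put $z^i=\Sigma^{ij}Y_j$.

**Lemma A2.** *Let $\pi$ be moderate. There is a random variable $\Xi\ge1$, with uniformly bounded moments of all orders, such that on $\{\Xi\le\varepsilon^{-1/20}\}$ the posterior mean of each polynomial $f(t)$ under $\pi|K_1$ is*
$$\mathrm E_zf+\varepsilon\operatorname{Cov}_z(f,L_1)+\varepsilon^2P_f+O(\varepsilon^3\Xi^C).$$
*Here $L_1=\frac12Y_{ij}t^it^j+\frac16\mathrm E_\theta[\partial_{ijk}\log p]\,t^it^jt^k$, and $P_f$ is a polynomial in $Y$ and the $\mathrm E_z$-moments, with coefficients smooth in $\theta$.*

*Proof.* Let $\Xi-1$ be the supremum, over $\eta\in K'$, of the absolute values of the centered normalized log-likelihood ratio and its derivatives up to order five. Sobolev's inequality, the Marcinkiewicz–Zygmund inequality, and (C2) bound its moments.

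By (C1), $\mathrm{KL}(p(\cdot|\theta),p(\cdot|\eta))\ge c|\eta-\theta|^2$ on $K'$. The log-likelihood ratio is therefore at most $-c|t|^2+C\Xi|t|$. For $|t|\le L$ it is at least $-C\Xi$. Since $\pi$ is moderate, on the stated event the region $|t|>\varepsilon^{-1/10}$ contributes less than any power of $\varepsilon$ to posterior moments. The same holds for $\mathrm E_z$-moments.

On the remaining region, the likelihood is proportional to
$$\phi_{\Sigma(\theta)}(t-z)\exp\{\varepsilon L_1+\varepsilon^2L_2+O(\varepsilon^3\Xi\langle t\rangle^5)\},$$
where $L_2$ is a polynomial in $(Y,t)$. The exponent tends to zero uniformly. Expanding the numerator and denominator of the posterior mean proves the lemma. ∎

*Proof of Theorem 3.1.* Put $\ell(z,\Gamma)=\log\int\phi_\Gamma(t-z)\pi(d\eta)$, with $\Gamma$ in a compact set of positive definite matrices. Since $\pi$ is moderate, $t-z$ has uniformly bounded moments under the normalized integrand. So all derivatives of $\ell(z,\Gamma)$ of positive order are bounded. Up to an additive constant,
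$$\ell(\theta+\varepsilon z)=\ell(z,\Sigma(\theta+\varepsilon z)), \tag{14}$$
which proves the bounds on $D^\alpha\ell$.

By the moment–cumulant relations, an $\mathrm E_z$-moment of order $n$ is a polynomial in $z$ and the derivatives $\partial_z^\alpha\ell(z,\Sigma(\theta))$. Its parity, counting factors $z$ and derivatives together, is that of $n$. In particular, $\mathrm E_zt=z+\Sigma\nabla_z\ell$.

Insert Lemma A2 into Lemma A1. The exceptional event has probability smaller than any power of $\varepsilon$, and the loss is bounded. Thus, up to $O(\varepsilon^3)$, $2NR$ is the mean of a smooth function $f(Y)$ whose derivatives have uniformly polynomial growth. For such functions,
$$\mathrm Ef(Y)=\mathrm E\big[\{1+\tfrac\varepsilon6\kappa_3(\partial)+\tfrac{\varepsilon^2}{24}\kappa_4(\partial)+\tfrac{\varepsilon^2}{72}\kappa_3(\partial)^2\}f\big](Y_\infty)+O(\varepsilon^3).$$
Here $Y_\infty$ is normal with the covariance of $Y$, and $\kappa_3,\kappa_4$ are the cumulant forms for one observation.

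This expansion needs no Cramér condition; compare Götze and Hipp (1978). Indeed, let $\mathcal M$ and $\mathcal M_0$ average over translation by one summand of $Y$ and by its normal counterpart. Taylor's formula gives $\mathcal M-\mathcal M_0=\varepsilon^3\kappa_3(\partial)/6+\varepsilon^4\kappa_4(\partial)/24+O(\varepsilon^5)$ and $\mathcal M_0=1+O(\varepsilon^2)$. The operators commute, so the expansion follows from
$$\mathcal M^N=\sum_{j\le2}\binom Nj(\mathcal M-\mathcal M_0)^j\mathcal M_0^{N-j}+O(N^3\varepsilon^9).$$

Gaussian integration by parts now removes all explicit factors $Y$ and $z$. With $z\sim N(0,\Sigma(\theta))$, the leading term is
$$\mathrm E\big[(z+\Sigma\nabla\ell)^\top g^Y(z+\Sigma\nabla\ell)\big]=V+A^{ij}\,\mathrm E[2\partial_{ij}\ell+\partial_i\ell\,\partial_j\ell].$$
Every term of order $\varepsilon$ is odd. This is clear for the cubic terms in Lemma A1, in $L_1$, and in $\kappa_3(\partial)$. The remaining term is $Y_{ij}$ times an even expression, and integration by parts replaces $Y_{ij}$ by one derivative.

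We have obtained (2) with the coefficients and the covariance in $\ell(z,\Sigma(\theta))$ frozen at $\theta$. The heat equation expresses derivatives of $\ell(z,\Gamma)$ in $\Gamma$ as even polynomials in its $z$-derivatives. Expand (14) and the coefficients in $\varepsilon z$, and integrate by parts again. For any differential polynomial $\mathcal P$, this shows that $\mathcal S\mathcal P$ is the frozen mean of $\mathcal P+\varepsilon\mathcal P'+\varepsilon^2\mathcal P''$, up to $O(\varepsilon^3)$. Here $\mathcal P',\mathcal P''$ are differential polynomials, and $\mathcal P'$ is odd if $\mathcal P$ is even. Subtracting these corrections order by order defines $\mathcal P_1$ and $\mathcal P_2$. ∎

In Lemmas A3–A5, estimates are uniform in $F\in\mathcal B$ and $\theta_0\in\mathbb T$. We use the coordinate $t$ given by $\theta=\theta_0+\varepsilon\sigma(\theta_0)t$. Let $W_0$ be (4) with $\Sigma(\theta)$ replaced by $\Sigma(\theta_0)$. The exponents $c_1,c_2$ depend only on $d$, and not on $k$.

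**Lemma A3.** *We have $\|W\|_n\le C_n\Omega^{C_n}$ for every $n$, and*
$$|W-W_0|\le C\varepsilon\Omega^{c_1-k}|t|,\qquad |\mathcal S(F-W)|\le C\varepsilon\Omega^{c_1-k}.$$
*Moreover, $|W_0(t+iv)|\le C\Omega^{c_1}\Psi(v)$, where*
$$\Psi(v)=\langle v\rangle^{d+1}\big(e^{\Omega|v|/2}+\Omega^{-k}e^{\Omega|v|}\big).$$

*Proof.* The norm of a Fourier multiplier $g(\xi)$ on bounded functions is at most $C\max_{|\beta|\le d+1}\|\partial^\beta g\|_{L^1}$. If $g$ is supported in $|\xi|\ge c\Omega$, we gain a factor $\Omega^{-k}$ by applying $g(\xi)(1+|\xi|^2)^{-k/2}$ to $(1-\Delta_t)^{k/2}F$.

Each derivative of the symbol in (4) costs at most $C\Omega^2$, which gives the bounds on $\|W\|_n$. The derivative of the symbol with respect to $\Sigma$ is supported where $|\xi|\asymp\Omega$. This gives the bound on $W-W_0$.

The function $\phi*(F-W_0)$ has multiplier $e^{-|\xi|^2/2}\{1-\chi(|\xi|^2-\Omega^2)\}$, supported in $|\xi|^2\ge\Omega^2-1$. It is therefore $O(\Omega^{c_1-k}e^{-\Omega^2/2})$. With the previous bound, this controls $\mathcal S(F-W)(\theta_0)$.

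Finally, $W_0(\cdot+iv)$ has multiplier $e^{-\xi\cdot v}\chi(|\xi|^2-\Omega^2)$. Split it smoothly into parts supported in $|\xi|\le\Omega/2$ and in $\Omega/4\le|\xi|\le\Omega$. These give the two terms of $\Psi$. ∎

**Lemma A4.** *Let $k$ be sufficiently large, and rescale $u$ so that $u=1$ at $t=0$. There is an entire function $M$ such that*
$$|u^2(t)-M(t)|\le C\varepsilon^2\Omega^Ce^{C|t|},\qquad |M(t+iv)|\le Ce^{C|t|+\Omega|v|+\tau|v|^2/4},\qquad c\le\mathrm E\,M(iZ)\le C .$$

*Proof.* Let $T=a^{ij}\partial_{t_i}\partial_{t_j}+V(\theta_0)-\lambda$, where $a=4\sigma^{-1}A\sigma^{-1}$ at $\theta_0$. By (5), (6), and Lemma A3,
$$|\partial^\alpha Tu|\le C\varepsilon\Omega^C\langle t\rangle u\quad(|\alpha|\le2),\qquad -Tu=\varepsilon(B+W_0)u+O(\varepsilon^2\Omega^C\langle t\rangle^2u). \tag{15}$$
Here $B$ is a second-order operator whose coefficients are affine in $t$ and uniformly $O(\langle t\rangle)$.

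Put $s=\Omega^3$ and $\omega(t)=e^{|t|/s}$. The operator $e^{rT}$ is a positive multiple of convolution with $\phi_{2ra}$. For $0<r\le s$, consider the probability measure in $z$ proportional to $u(t+z)\phi_{2ra}(z)$. Under it, $e^{j|z|/s}$ has bounded mean for each fixed $j$. Indeed, $\log u$ is uniformly Lipschitz, so the normalizing constant is at least $u(t)e^{-C\sqrt s}$. The weighted integral over $|z|>C_js$ is at most $u(t)e^{-s}$ if $C_j$ is large. It follows that
$$e^{rT}(\omega^ju)\le C_j\omega^je^{rT}u,\qquad e^{rT}(\langle\cdot\rangle u)\le C(\langle t\rangle+s)e^{rT}u .$$
By (15), $|\partial_r\log e^{rT}u|\le C\varepsilon\Omega^C\langle t\rangle$. Hence, for $r\le s$,
$$u/(2\omega)\le e^{rT}u\le2\omega u,\qquad e^{rT}(\omega^ju)\le C_j\omega^{j+1}u. \tag{16}$$

Define the entire functions
$$U=e^{sT}u,\qquad U_1=\int_0^se^{rT}(B+W_0)U\,dr,\qquad M=U^2+2\varepsilon UU_1 .$$
We have $u-U=-\int_0^se^{rT}Tu\,dr$ and $\langle t\rangle\le s\omega$. By (15) and (16), $\partial^\alpha(u-U)=O(\varepsilon\Omega^C\omega^Cu)$ for $|\alpha|\le2$. Substituting this in the second part of (15) gives
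$$u=U+\varepsilon U_1+O(\varepsilon^2\Omega^C\omega^Cu).$$
Squaring proves the first assertion.

The Gaussian kernel gives $|U(t+iv)|\le e^{C|v|^2/s}U(t)$, and Cauchy's estimates control $BU$. The operator $e^{rT}$ commutes with imaginary translations. So Lemma A3 and (16) give
$$|U_1(t+iv)|\le C\Omega^{c_2}\,\omega(t)^Cu(t)\,e^{C|v|^2/s}\,\Psi(v).$$
This proves the second assertion. Since $\Omega^2/s\to0$, it also gives
$$\varepsilon\,\mathrm E|UU_1(iZ)|\le C\varepsilon\Omega^{c_2+2d}\big(e^{\Omega^2/8}+\Omega^{-k}e^{\Omega^2/2}\big),$$
which tends to zero if $k>c_2+2d$.

It remains to estimate $\mathrm E\,U(iZ)^2$. Multiplying two Gaussian kernels shows that $U^2=\phi_{sa}*\mu$, where
$$\mu(t)\propto\int u(t+z/2)\,u(t-z/2)\,\phi_{4sa}(z)\,dz .$$
The function $\mu$ is positive and has a uniformly Lipschitz logarithm. The same is therefore true of
$$\varrho(t):=\mathrm E\,U(t+iZ)^2=(\phi_{sa-\mathrm{Id}}*\mu)(t).$$
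Hence $\varrho(0)\asymp\mathrm E\varrho(Z)=U(0)^2\asymp1$. ∎

**Lemma A5.** *The function (7) satisfies (8).*

*Proof.* We have $|J(z+iv)|\le C\Omega^de^{-\tau|z|^2/2+\tau|v|^2/2+6\Omega|v|/5}$. Since $(6/5)^2/(1-\tau)<3/2$,
$$|Q(z)|\le C\varepsilon^{-3/2}e^{-\tau|z|^2/2}. \tag{17}$$
Suppose that $f$ is entire and $|f(t+iv)|\le e^{C|t|+\Omega|v|+\tau|v|^2/2}$. A contour shift bounds the Fourier transform of $e^{-\tau z\cdot z/2}f(z)$ by $Ce^{-(|\xi|-\Omega)^2/(4\tau)}$ for $|\xi|\ge\Omega$. By Fourier inversion, $\int Jf=f(0)+O(\varepsilon^7)$.

Apply this to $M(\cdot-iv)$, divided by $Ce^{\Omega|v|+\tau|v|^2/2}$. Shifting the contour and averaging over $v=Z$ gives
$$\int JM=M(0)+O(\varepsilon^7),\qquad\int QM=\mathrm E\,M(iZ)+O(\varepsilon^5).$$
By Lemma A4 and (17),
$$\pi(\theta_0)/u^2(\theta_0)=\mathrm E\,M(iZ)+O(\varepsilon^{1/2}\Omega^C),$$
which proves the first part of (8). In the same way,
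$$e_0(\theta):=u^{-2}(\theta)\int J(z)u^2(\theta+\varepsilon\sigma(\theta)z)\,dz-1=O(\varepsilon^2\Omega^C).$$
By (6), $\|e_0\|_n\le C_n\Omega^d$. Interpolation gives $\|e_0\|_n\le C\|e_0\|_0^{3/4}\|e_0\|_{4n}^{1/4}=O(\varepsilon)$.

Next, $m(\theta)=\iint\phi(t)Q(z)g(1)\,dz\,dt$, where
$$g(r)=u^2\big(\theta+\varepsilon\sigma(\theta)t+\varepsilon\sigma(\theta+r\varepsilon\sigma(\theta)t)z\big).$$
Expand $g$ to second order at $r=0$. The term $g(0)$ contributes $u^2(1+e_0)$. By (6), the remainder and each of its $D$-derivatives are $O(\varepsilon^3e^{C|t|+C|z|})u^2(\theta)$. By (17), they contribute $O(\varepsilon^{3/2})u^2$.

For $j=1,2$, the derivative $g^{(j)}(0)$ is $\varepsilon^j$ times a sum of terms
$$P_\theta(t,z)\,(D^\beta u^2)(\theta+\varepsilon\sigma(\theta)(t+z)).$$
Here $P_\theta$ is a polynomial of degree at most four with smooth coefficients. Put $z'=t+z$ and integrate first in $t$. Since $\phi*Q=J$, each $\int t^\alpha\phi(t)Q(z'-t)dt$ with $|\alpha|\le4$ is a combination of derivatives of $J$ of order at most four. It is therefore $O(\Omega^{d+4}e^{-\tau|z'|^2/4})$. By (6), these terms and each of their $D$-derivatives contribute $O(\varepsilon\Omega^{d+4})u^2$. This proves the second part of (8). ∎

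**Lemma A6.** *Let $\pi$ be a moderate probability measure on $\mathbb T$. Then $\int fm=\int f\,d\pi+O(\varepsilon^2)$ for each fixed smooth $f$, and*
$$\int\mathcal SH\,d\pi=\int Vm-\{1+O(\varepsilon)\}I(m)+O(\varepsilon^2).$$
*If $\pi$ has a smooth positive density, then $I(m)\le(1+C\varepsilon)I(\pi)$.*

*Proof.* For the first assertion, expand $\int f(\eta-\varepsilon t)\phi_{\Sigma(\eta-\varepsilon t)}(t)\,dt$ in $\varepsilon$. The linear term is odd in $t$ and vanishes.

For the last assertion, put $\eta=\theta+\varepsilon\sigma(\theta)Z$. Then $Dm(\theta)=\mathrm E[\{\mathrm{Id}+O(\varepsilon|Z|)\}D\pi(\eta)]$. By the Cauchy–Schwarz inequality,
$$\frac{A^{ij}D_imD_jm}{m}(\theta)\le\mathrm E\Big[(1+C\varepsilon\langle Z\rangle^3)\frac{A^{ij}D_i\pi D_j\pi}{\pi}(\eta)\Big].$$
Integration in $\theta$ gives the claim.

For the remaining assertion, write $\int\mathcal SH\,d\pi=\int H\tilde m$, where $\tilde m(\theta)=\int\phi_{\varepsilon^2\Sigma(\eta)}(\eta-\theta)\pi(d\eta)$. Expanding $\Sigma(\eta)$ about $\theta$ gives $\tilde m=m\{1+\varepsilon\mathcal P+O(\varepsilon^2)\}$, with $\mathcal P$ odd. Integrating $2A^{ij}D_iD_j\ell$ by parts, we obtain
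$$\int\mathcal SH\,d\pi=\int Vm-I(m)+\varepsilon\int\mathcal P'm+O(\varepsilon^2)$$
for another odd differential polynomial $\mathcal P'$. It suffices to show that each monomial of $\mathcal P'$ has integral $O(\varepsilon+I(m))$ against $m$.

*Three or more factors.* All derivatives of $D\ell$ are bounded. By the Gagliardo–Nirenberg inequality, $|D^\alpha\ell(\theta)|^3$ is at most a constant times the average of $|D\ell|^2$ over $B(\theta,\varepsilon)$. The values of $m$ on that ball are comparable, so the integral is $O(I(m))$.

*Two factors.* Moving one derivative from one factor to the other reverses the sign of the integral, up to an $O(\varepsilon)$ term and a term with three factors. The total number of derivatives is odd and at least three. So the factors can be interchanged in an odd number of moves, each leaving at least one derivative on both. The integral therefore equals its own negative up to $O(\varepsilon+I(m))$.

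*One factor.* If there is one derivative, then $\int f\,D_i\ell\;m=-\varepsilon\int\partial_if\,m=O(\varepsilon)$. Otherwise, one integration by parts reduces the integral to the case of two factors, up to $O(\varepsilon)$. ∎
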